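# Simultaneous Inference for Functional Time Series with Informative Sensor Failures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence bands for partially observed functional time series rely on sensor outages being independent of the curves. We ask what remains possible if the curves cause the failures, while repairs stay exogenous. The failure rate may be any unknown functional of the curves bounded by $\lambda_1$, and outages last an independent exponential time with rate $\lambda_2$. The $N$ curves are $\vartheta$-Hölder with square integrable norms, and may be serially dependent as long as their complete-data mean is uniformly root-$N$ consistent. We prove that simultaneous confidence bands for the mean of width $\mathcal O(N^{-1/2})$, valid over this whole model, exist if and only if $2\vartheta>\lambda_1/(\lambda_1+\lambda_2)$. Below this threshold the minimax width is $N^{-1/2}\exp\{(c+o(1))\sqrt{\log N}\}$, and we determine $c>0$ explicitly. The lower bounds hold already for i.i.d. curves and a failure rate that is almost constant.

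## 1 Introduction

Many functional time series are recorded by a single sensor that is sometimes out of service. Cutting its record into days gives curves $X_1(\cdot),\dots,X_N(\cdot)$, each observed on a random part of its domain. A basic task is to construct a simultaneous confidence band (SCB) for their mean $\mu(\cdot)$.

The standard estimator averages, at each point, the curves available there (Kraus, 2015). SCBs around it have been developed for time series by Sun, Cai and Hu (2026) and by Bastian and Kutta (2026). The latter also allow serially dependent missingness. Their leading example is a *double waiting time model*, in which the sensor fails at rate $\lambda_1$ and is repaired at rate $\lambda_2$. They obtain bands of width $N^{-1/2}$ and characterize when interpolated bands around the sample mean achieve this width. All of these works take the missingness to be independent of the curves.

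Results without this independence put structure on the dependence. Liebl and Rameseder (2019) obtain pointwise root-$N$ consistency when missingness depends only on low-order polynomial components of differentiable curves, and all curves are observed at one common point. Aue, Hörmann and Ofner (2026) study outcome-dependent dropout for Gauss–Markov processes.

The double waiting time model suggests a different way to relax independence, because its two clocks are not equally suspect. A dust sensor may well fail because there is much dust. The time until its repair is more plausibly unrelated to the air. What can be learned about $\mu$ if only the repair clock is trusted? As far as we know, this question has not been studied. We answer it for $\vartheta$-Hölder curves whose complete-data mean is root-$N$ consistent, with failure rates bounded by $\lambda_1$ and exponential repair times.

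*Our first contribution is an SCB that needs no model for the failures beyond this bound.* It is valid in finite samples. Its width is $\mathcal O(N^{-1/2})$ whenever $2\vartheta$ exceeds
$$\gamma:=\frac{\lambda_1}{\lambda_1+\lambda_2},$$
the largest possible long-run fraction of downtime. Curves as regular as Brownian motion meet this condition for all $\lambda_1,\lambda_2$.

*Our second contribution is that this threshold is sharp for all procedures.* If $2\vartheta\le\gamma$, no band of width $\mathcal O(N^{-1/2})$ is valid over the model. Under independent missingness no such threshold appears.

*Our third contribution is the exact price below the threshold.* The minimax width exceeds $N^{-1/2}$ by a factor $\exp\{(1+o(1))\sqrt{J\log(N)/2}\}$. For a sensor with $\gamma\le1/2$, the constant $J$ is the Kullback–Leibler divergence between Bernoulli laws with parameters $2\vartheta$ and $\gamma$. For $\gamma>1/2$ a second regime appears.

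Section 2.1 contains the model and the band, and Section 2.2 its optimality. All proofs are in the Supplement. We report no numerical experiments.

### 1.1 Notation

We write $|f|_\infty$ for the supremum norm on $[0,1]$ and $[z]_B=\max\{-B,\min\{z,B\}\}$. The set $\mathcal D_k$ consists of the half-open dyadic intervals $I\subset(0,1]$ of length $|I|=2^{-k}$, and $I^-,I^+$ are the left and right halves of $I$. With $\kappa=\lambda_1/\lambda_2$ we put
$$p(z)=\frac{\kappa e^{-z}}{1+\kappa e^{-z}},\qquad \Gamma_\beta(T)=\int_0^Tp(\beta\tau)\,d\tau .$$
Thus $p(0)=\gamma$, $\Gamma_0(T)=\gamma T$ and $\beta\,\Gamma_\beta(T)\le\log(1+\kappa)$. Constants $c,C>0$ do not depend on $N$ and may change from line to line.

## 2 Mathematical Theory

### 2.1 Confidence bands under informative failures

Let $X_1,\dots,X_N\in\mathcal C[0,1]$ be random curves with common mean $\mu$. The state of the sensor is a right-continuous process $O:[0,N]\to\{0,1\}$ with finitely many jumps. The sensor is *up* if $O=1$ and *down* otherwise. Downward jumps are failures, and upward jumps are repairs. We observe
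$$O_i(t):=O(i-1+t),\qquad Y_i(t):=O_i(t)X_i(t),\qquad t\in[0,1],\ 1\le i\le N.$$
Let $\mathcal G_u$ be generated by *all* the curves and by $O$ up to time $u$. Fix $\vartheta\in(0,1]$, $L,\lambda_1,\lambda_2>0$ and $\alpha\in(0,1/2)$. We denote by $\mathcal P_N$ the class of laws satisfying the following assumptions.

- **(A)** (Continuity) $\mathbb E H_i^2\le L^2$ for all $i$, where $H_i:=|X_i|_\infty+\sup_{s\ne t}|X_i(t)-X_i(s)|/|t-s|^\vartheta$.
- **(B)** (Complete data) $\mathbb E\,|N^{-1}\sum_iX_i-\mu|_\infty\le LN^{-1/2}$.
- **(C)** (Failures) Failures have $(\mathcal G_u)$-intensity $h(u)O(u-)$, for some predictable $h$ with $0\le h\le\lambda_1$.
- **(D)** (Repairs) Repairs have $(\mathcal G_u)$-intensity $\lambda_2(1-O(u-))$.

**Remark 2.1** (Discussion of Assumptions). Assumption (A) is pathwise, and so differs from the mean square condition on increments in Bastian and Kutta (2026). Assumption (B) is the only restriction on serial dependence. For i.i.d. curves it follows from (A) by symmetrization and Dudley's bound, after enlarging $L$. In (C), the rate $h$ may depend on past, present and future values of the curves, observed or not. Assumption (D) says that each outage has an $\mathrm{Exp}(\lambda_2)$ length, given the curves and the past. It cannot be dropped: if both rates may depend on the curves, however slightly, then $\mu$ is not identified (see the end of Section A.4).

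**Example 2.2** (Failure mechanisms). The choice $h\equiv\lambda_1$ gives the double waiting time model. For an informative mechanism, let $X_i\equiv\xi_i$ be i.i.d. symmetric signs, with $h=\lambda_1$ on days with $\xi_i=1$ and $h=\lambda_1/2$ otherwise. Then $\mu=0$, but the available-case mean has a negative limit at every $t>0$.

The estimator is built in three steps.

*Step 1: Readings at repairs.* Let $R$ be the counting measure of repairs and define
$$M(du):=O(u)\,du+\lambda_2^{-1}R(du).$$
By (D), the compensator of $M$ is Lebesgue measure, whatever $h$ is. The curves are observed wherever $M$ has mass. Write $M_i$ for the part of $M$ on $(i-1,i]$, shifted to $(0,1]$. Then $\hat A_i:=\int X_i\,dM_i$ is unbiased for $\int_0^1X_i$.

*Step 2: Weights.* To recover point values we estimate the Haar coefficients
$$D_i(I):=\frac4{|I|^2}\int_{I^-}\int_{I^+}\big(X_i(t)-X_i(s)\big)\,dt\,ds .$$
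Replacing $dt\,ds$ by $M_i(dt)M_i(ds)$ gives an unbiased estimator. Its variance is large if the sensor is down when $I$ begins. We therefore reweight the data to mimic a repair service that hurries as $I$ approaches. For $I=(t_0,t_1]$ and $i\ge2$, put $u_0=i-1+t_0$ and $u_1=i-1+t_1$. For $\beta\in[0,1/2]$ let $q(s)=1/\{s(1+\kappa s^\beta)\}$ and
$$W_i(I):=\prod_{\text{repairs }u\in(u_1-1,\,u_0]}\frac{q(u_1-u)}{\lambda_2}\ \exp\Big(-\int_{u_1-1}^{u_0}\big(q(u_1-u)-\lambda_2\big)(1-O(u))\,du\Big),$$
$$\hat D_i(I):=W_i(I)\,\frac4{|I|^2}\int_{I^-}\int_{I^+}\big(X_i(t)-X_i(s)\big)\,M_i(dt)\,M_i(ds). \tag{2.1}$$

*Step 3: Clipping.* Let $K=\lceil\log_2(N)/(2\vartheta)\rceil$ and $\ell_k=2k+\log(32/\alpha)$. Let $\beta_k$ minimize
$$B_k(\beta):=L\,2^{-k\vartheta}\Big(\frac{N\exp\Gamma_\beta(k\log2)}{\ell_k}\Big)^{1/(2-\beta)}$$
over $[0,1/2]$, and let $B_k$ be the minimum. Using $\beta=\beta_k$ for $I\in\mathcal D_k$, we set
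$$\hat\mu(t):=\frac1N\sum_{i=2}^N\Big(\hat A_i+\frac12\sum_{k=0}^{K-1}\sum_{I\in\mathcal D_k}[\hat D_i(I)]_{B_k}\big(\mathbb I_{I^+}(t)-\mathbb I_{I^-}(t)\big)\Big),$$
and $\hat\mu(0):=\hat\mu(0+)$.

To state the width, write $\theta=2\vartheta$ and define, for $\theta\le\gamma$,
$$J:=\begin{cases}\theta\log\dfrac\theta\gamma+(1-\theta)\log\dfrac{1-\theta}{1-\gamma},&\theta\le1-\gamma,\\[2ex] \dfrac{(\gamma-\theta)^2}{2\gamma-1}\log\dfrac\gamma{1-\gamma},&\theta>1-\gamma .\end{cases}\tag{2.2}$$
The second case occurs only if $\gamma>1/2$. We have $J>0$ exactly when $\theta<\gamma$.

**Theorem 2.3.** There is a constant $C_0=C_0(\lambda_1,\lambda_2,\alpha)$ such that, for all $N\ge2$ and under Assumptions (A)–(D),
$$\mathbb P\big(|\hat\mu-\mu|_\infty\le\bar w_N\big)\ge1-\alpha,\qquad \bar w_N:=C_0\Big(\frac L{\sqrt N}+\frac1N\sum_{k=0}^{K-1}\ell_kB_k\Big).$$
If $2\vartheta>\gamma$, then $\bar w_N=\mathcal O(N^{-1/2})$. If $2\vartheta\le\gamma$, then
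$$\bar w_N=\mathcal O\Big(N^{-1/2}(\log N)^2\exp\sqrt{\tfrac12J\log N}\Big).$$

**Remark 2.4** (Unknown parameters). The band $\hat\mu\pm\bar w_N$ is conservative and uses the parameters of the class. The repair rate inside $\hat\mu$ can be estimated. Suppose that $\kappa$ is known and that $h\ge\lambda_0>0$. Replace $\lambda_2$ in $M$ and $W_i$ by the number of repairs divided by the total downtime. Then the error bound holds with probability $1-2\alpha$ for large $N$, with $C_0$ depending also on $\lambda_0$ (Section A.6).

### 2.2 The optimal width

Let $w_N$ be the infimum of all $w$ for which some estimator $\tilde\mu$ satisfies $\mathbb P(|\tilde\mu-\mu|_\infty\le w)\ge1-\alpha$ for every law in $\mathcal P_N$.

**Theorem 2.5.** For the class defined by (A)–(D), the following holds as $N\to\infty$.

i) If $2\vartheta>\gamma$, then $cN^{-1/2}\le w_N\le CN^{-1/2}$.

ii) If $2\vartheta=\gamma$, then $\sqrt N\,w_N\to\infty$ and $\sqrt N\,w_N\le C(\log N)^2$.

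iii) If $2\vartheta<\gamma$, then, with $J$ from (2.2),
$$w_N=N^{-1/2}\exp\Big\{(1+o(1))\sqrt{\tfrac12J\log N}\Big\}.$$

The lower bounds remain true if only $\mu(1/2)$ is to be covered, the curves are i.i.d. and bounded, and $\lambda_1(1-2/\log N)\le h\le\lambda_1$.

**Remark 2.6** (Details on Theorem 2.5).

*I) The threshold.* The simulations of Bastian and Kutta (2026) use $\lambda_1=3$ and $\lambda_2=1.5$, for which the threshold is $\vartheta=1/3$. Their Brownian bridges thus retain root-$N$ bands under every failure mechanism with rate at most $3$. Fractional Brownian motion with Hurst index below $1/3$ is not covered by part i).

*II) An informal explanation.* With $\beta=0$, the variance of (2.1) is at most of order $|I|^{2\vartheta-\gamma}$, which explains the threshold. The factor $|I|^{-\gamma}$ comes from paths that fail and are repaired repeatedly, at geometrically shrinking distances from $I$. A run of $n$ such cycles has probability about $e^{-cn^2}$, so the sample contains only runs with $n\lesssim\sqrt{\log N}$. This is why the loss is smaller than every power of $N$.

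*III) Scope.* In the least favorable laws, $h$ depends on the current day's curve, including its later values, as it would under an unobserved common cause. We do not determine the optimal width when $h$ may depend only on past values. In case ii) we do not determine the exact order.

**Remark 2.7** (Related Approaches). Step 1 is the principle that Poisson arrivals see time averages (Wolff, 1982). In biostatistics it corresponds to double sampling of dropouts (Frangakis and Rubin, 2001) and to inverse intensity weighting (Lin, Scharfstein and Rosenheck, 2004). Assumption (D) resembles the independent return condition of Seaman, Farewell and White (2016). Likelihood ratios that change an intensity are used as weights by Røysland (2011). Clipping under low moments follows Bubeck, Cesa-Bianchi and Lugosi (2013), and Bartl and Mendelson (2025) combine robust estimators across scales. Our lower bound uses a formula of the type in Hopf (1965), smoothed as in the importance sampling schemes of Dupuis and Wang (2007). What is new here is the singular repair rate $q$, the threshold and the matching rates.

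## A Supplementary Material

We use three standard facts about counting processes with bounded intensities (Brémaud, 1981).

- If the intensity is at most $\bar\lambda$, the number of events in an interval of length $d$ is dominated by a Poisson$(\bar\lambda d)$ variable, conditionally on the past. It is at least $j$ with probability at most $(\bar\lambda d)^j/j!$.
- (Girsanov) Likelihood ratios such as $W_i(I)$, which replace one intensity by another bounded one, are martingales with mean one. If a density process jumps by a predictable factor at the events of one type, the intensity of that type is multiplied by this factor.
- Let $S>0$ be adapted and differentiable between the jumps of $O$. Its *relative drift* is $(\log S)'$ plus the current jump intensity times (jump factor of $S$ minus one). If this is at most a deterministic function $f$, then $S\exp(-\int f)$ is a supermartingale.

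### A.1 Lemmas about Moments and Clipped Sums

Put $Z_i(I):=W_i(I)\cdot4|I|^{-2}M_i(I^-)M_i(I^+)$, so that $|\hat D_i(I)|\le H_i|I|^\vartheta Z_i(I)$.

**Lemma A.1.** Let $I\in\mathcal D_k$, $i\ge2$, $\beta\in[0,1/2]$ and $r=2-\beta$. Then, with $C=C(\lambda_1,\lambda_2)$,
$$\mathbb E[\hat D_i(I)\mid\mathcal G_{i-2}]=D_i(I),\qquad \mathbb E[Z_i(I)^r\mid\mathcal G_{i-2}]\le C\exp\Gamma_\beta(k\log2).$$

*Proof.* The curves are $\mathcal G_0$-measurable, $M$ has Lebesgue measure as compensator, and $W_i(I)$ has conditional mean one. The first claim follows by conditioning successively at the midpoint of $(u_0,u_1]$, at $u_0$ and at $u_1-1\ge i-2$.

*Inside $I$.* Put $d=|I|/2$, $\Phi(1)=1$ and $\Phi(0)=1/d$. For $U=(u,u+d]$, let $m$ be the number of jumps of $O$ in $U$, and let
$$\Xi=(M(U)/d)^2\,\Phi(O(u+d)).$$
In all cases $M(U)/d\le1+m/(\lambda_2d)$.

- If $O(u)=1$, then $\Xi$ is at most $1$, $d^{-1}$, $Cd^{-2}$ for $m=0,1,2$, and at most $Cm^2d^{-3}$ for $m\ge3$.
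- If $O(u)=0$, then $\Xi$ is at most $0$, $Cd^{-2}$ for $m=0,1$, and at most $Cm^2d^{-3}$ for $m\ge2$.

Hence $\Xi\le C(1+m)^2d^{-m}\Phi(O(u))$, and the Poisson bound gives $\mathbb E[\Xi\mid\mathcal G_u]\le C\Phi(O(u))$.

Apply this to the right and then the left half of $(u_0,u_1]$. The variable $Z^0:=d^{-2}M_i(I^-)M_i(I^+)$ has, given $\mathcal G_{u_0}$, mean one and second moment at most $C\Phi(O(u_0))$. By Hölder's inequality,
$$\mathbb E[(Z^0)^r\mid\mathcal G_{u_0}]\le C\,\Phi(O(u_0))^{r-1}.\tag{A.1}$$

*Before $I$.* Write $s=u_1-u=e^{-\tau}$, with $0\le\tau\le T:=k\log2$. Per unit of $\tau$, the failure and repair intensities are $hs$ and $\lambda_2s$. Abbreviate $p=p(\beta\tau)$ and $\bar p=1-p\in[1-\gamma,1]$. Then $q=\bar p/s$ and $\kappa s^\beta\bar p=p$. Let $W$ be the weight accumulated up to $\tau$, and
$$S:=W^r\Big(\frac{\bar p}{\lambda_2s}\Big)^{(r-1)(1-O)} .$$
While the sensor is up, the relative drift of $S$ is at most
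$$\lambda_1s\Big(\frac{\bar p}{\lambda_2s}\Big)^{1-\beta}=p\,(\lambda_2/\bar p)^\beta\le p+C\beta p.$$
While it is down, a repair multiplies $S$ by $\bar p/(\lambda_2s)$, so the relative drift is
$$-r(\bar p-\lambda_2s)+(r-1)\big(1+(\log\bar p)'\big)+\bar p-\lambda_2s=(r-1)\big(p+\lambda_2s+(\log\bar p)'\big).$$
Both are at most $p+C\beta p+\lambda_2s+(\log\bar p)'$, whose integral over $[0,T]$ is at most $\Gamma_\beta(T)+C$. Finally, $S_0\le C$ and $S_T\ge c\,W_i(I)^r\Phi(O(u_0))^{r-1}$. Together with (A.1), this proves the second claim. ∎

**Lemma A.2.** Let $r\in(1,2]$. For $2\le i\le N$, let $U_i$ be $\mathcal G_i$-measurable with $\mathbb E[U_i\mid\mathcal G_{i-2}]=z_i$ and $\mathbb E[|U_i|^r\mid\mathcal G_{i-2}]\le v_i$, where $z_i,v_i$ are $\mathcal G_0$-measurable. Then, for $B,\ell>0$,
$$\mathbb P\Big(\Big|\sum_i([U_i]_B-z_i)\Big|>2B^{1-r}\sum_iv_i+2B\ell\ \Big|\ \mathcal G_0\Big)\le4e^{-\ell}.$$

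*Proof.* We have $|[U]_B-U|\le|U|^rB^{1-r}$ and $[U]_B^2\le|U|^rB^{2-r}$. Since $e^y\le1+y+y^2$ on $[-1,1]$,
$$\mathbb E\big[e^{\pm[U_i]_B/B}\mid\mathcal G_{i-2}\big]\le\exp\big(\pm z_i/B+2v_iB^{-r}\big).$$
Apply Markov's inequality for each sign, separately to the products over even and over odd $i$. ∎

### A.2 Lemmas about the Exponent

The identity $p''=p(1-p)(1-2p)$ shows that $p''<0$ to the left of $z_0:=\log\kappa$, and $p''>0$ to the right.

**Lemma A.3.** For $0\le x<x'$, the function $G(b)=\int_x^{x'}p(b\sigma)\,d\sigma$, $b\ge0$, is strictly concave up to some $b_0\ge0$ and strictly convex afterwards.

*Proof.* For $b>0$ we have $b^3G''(b)=\int_{bx}^{bx'}z^2p''(z)\,dz$. This integral is negative if $bx'\le z_0$ and positive if $bx\ge z_0$. For $bx<z_0<bx'$ it is strictly increasing in $b$. For $x=0$ it tends to $2\int_0^\infty p>0$ as $b\to\infty$. ∎

**Lemma A.4.** Let $0<\theta<\gamma$ and $F(x,b):=b+\Gamma_b(x)-\theta x$. There are $x_*,b_*>0$ such that
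$$\min\{F(x,0),F(x,b_*)\}\le2\sqrt J\ \text{ for all }x\ge0,\qquad F(x_*,b)\ge2\sqrt J\ \text{ for all }b\ge0.$$

*Proof.* First let $\theta\le1-\gamma$, and define $z_*$ by $p(z_*)=\theta$. Direct integration gives $\int_0^{z_*}(p-\theta)=J$. Set $b_*=\sqrt J$ and $x_*=z_*/b_*$. For $b>0$,
$$F(x,b)=b+\frac1b\int_0^{bx}(p(z)-\theta)\,dz .$$
Hence $F(x,b_*)\le2\sqrt J$ for all $x$, with equality at $x_*$, and $\partial_bF(x_*,b_*)=0$.

Consider $\Delta(z)=z(\gamma+p(z))/2-\int_0^zp$. It satisfies $\Delta(0)=\Delta'(0)=0$ and $\Delta''(z)=zp''(z)/2$. If $\gamma\le1/2$, then $\Delta\ge0$. If $\gamma>1/2$, then $\Delta(z_0)<0$ and $\Delta$ is convex on $[z_0,\infty)$. The symmetry $p(2z_0-z)=1-p(z)$ gives $\Delta(2z_0)=0$, and $\theta\le1-\gamma$ means $z_*\ge2z_0$. In both cases,
$$0\le\Delta(z_*)=z_*(\gamma-\theta)/2-J.$$
Therefore $F(x_*,0)=(\gamma-\theta)x_*\ge2\sqrt J$, with equality if $\theta=1-\gamma$.

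So $b_*$ is a critical point of $F(x_*,\cdot)$ whose value does not exceed the value at $0$. By Lemma A.3 it lies in the convex part and is a global minimizer.

Now let $1-\gamma<\theta<\gamma$. Take the $x_*,b_*$ belonging to $\theta_0=1-\gamma$, so that $x_*=2\sqrt{\log(\kappa)/(2\gamma-1)}$. Passing from $\theta_0$ to $\theta$ subtracts $(\theta-\theta_0)x$ from $F$. Hence
$$\min_bF(x_*,b)=F(x_*,0)=F(x_*,b_*)=(\gamma-\theta)x_*=2\sqrt J .$$
For $x\le x_*$ we have $F(x,0)\le F(x_*,0)$. For $x\ge x_*$ we have $F(x,b_*)\le F(x_*,b_*)$. ∎

### A.3 Proof: Theorem 2.3

Each of the following events has probability at least $1-\alpha/4$.

1. $N^{-1}\sum_iH_i^2\le4L^2/\alpha$, by (A).
2. $|N^{-1}\sum_iX_i-\mu|_\infty\le4L/(\alpha\sqrt N)$, by (B).
3. $|N^{-1}\sum_{i\ge2}(\hat A_i-\int X_i)|\le CL/\sqrt N$. Indeed, the sum is a martingale with second moment at most $NL^2/\lambda_2$.
4. The bound of Lemma A.2 holds for $U_i=\hat D_i(I)$, $B=B_k$, $\ell=\ell_k$ and $r=2-\beta_k$, for all $k<K$ and $I\in\mathcal D_k$. Indeed, $\sum_k2^k\cdot4e^{-\ell_k}\le\alpha/4$.

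In event 4, Lemma A.1 allows $v_i=C(H_i2^{-k\vartheta})^r\exp\Gamma_{\beta_k}(k\log2)$. On event 1, this gives $\sum_iv_i\le CB_k^r\ell_k$. Consequently,
$$\max_{I\in\mathcal D_k}\Big|\frac1N\sum_{i\ge2}\big([\hat D_i(I)]_{B_k}-D_i(I)\big)\Big|\le\frac{C\ell_kB_k}N .$$
The Haar expansion of $X_i$ over the levels $k<K$ differs from $X_i$ by at most $H_i2^{-K\vartheta}\le H_iN^{-1/2}$. Omitting the first curve costs $H_1/N\le CL/\sqrt N$. Each $t$ lies in one interval per level, so the coverage statement follows.

For the width, put $\rho=\sqrt{\log(N)/2}$ and $T_k=k\log2$. For every $\beta\in[0,1/2]$,
$$\frac{\ell_kB_k}N\le\frac{L\ell_k}{\sqrt N}\exp\Big(\frac{\Gamma_\beta(T_k)+\beta\rho^2}{2-\beta}-\vartheta T_k\Big).\tag{A.2}$$
For $\beta=0$ the exponential equals $2^{-k(\theta-\gamma)/2}$. Summing over $k<K$ settles the cases $\theta>\gamma$ and $\theta=\gamma$.

For $\theta<\gamma$, write $T_k=x\rho$ and take $\beta=b/\rho$, where $b\in\{0,b_*\}$ satisfies $F(x,b)\le2\sqrt J$. This $\beta$ is admissible for large $N$. Then
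$$\Gamma_\beta(T_k)+\beta\rho^2=\rho\,(\Gamma_b(x)+b).$$
Replacing $2-\beta$ by $2$ changes the exponent in (A.2) by at most $b\,\Gamma_b(x)+b^2\le C$. The exponent is therefore at most $\rho F(x,b)/2+C\le\rho\sqrt J+C$. Since $\sum_{k<K}\ell_k\le C(\log N)^2$, the proof is complete. ∎

### A.4 Proofs: Least Favorable Failures

Let $N$ be large, $\delta=1/\log N$ and $\lambda=\lambda_1(1-\delta)$. Under the reference law $Q$, the sensor is a Markov chain with failure rate $\lambda$ and repair rate $\lambda_2$. For $T\ge0$, put $g=e^{-T}/2$ and
$$\psi_T(t)=g^\vartheta\big(1-|t-\tfrac12|/g\big)_+ .$$
Let $\mathcal E_T$ be the event that, on a given day, the sensor is up at some time in $[\frac12-g,\frac12+g]$.

A *failure weight* $V$ is the likelihood ratio process, over one day, that replaces $\lambda$ by a bounded positive rate which is predictable from that day's sensor path. It is a $Q$-martingale that starts at $1$ and jumps only at failures. Below, bounds on $Q$-expectations hold for both states at the start of the day.

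**Lemma A.5.** Let $T_1,\dots,T_m\ge0$ be at distance at least $1$ from each other, and let $\vartheta<1$ or $m=1$. Let $V_j$ be failure weights bounded by $\bar V$, whose terminal values satisfy $\mathbb E_Q[V_j^2\,\mathbb I_{\mathcal E_{T_j}}]\le\iota_j$. There are $c_\alpha=c_\alpha(\alpha)>0$ and $c=c(L,\vartheta)>0$ such that, if $\epsilon_j\ge0$ satisfy
$$\bar V\sum_j\epsilon_j\le\delta/2,\qquad N\sum_j\epsilon_j^2\iota_j\le c_\alpha,$$
then $w_N\ge c\sum_j\epsilon_je^{-\vartheta T_j}$. This also holds under the restrictions at the end of Theorem 2.5.

*Proof.* Under $\mathbb P_0$, the sensor follows $Q$ and starts up. Independently of it, let $\xi_{ij}$ be i.i.d. symmetric signs, and put
$$X_i=c_1L\sum_j\xi_{ij}\psi_{T_j}.$$
Let $V_{ij}$ and $\mathcal E_{ij}$ be the versions of $V_j$ and $\mathcal E_{T_j}$ on day $i$, and define
$$\frac{d\mathbb P_1}{d\mathbb P_0}=\prod_{i=1}^N\Big(1+\sum_j\epsilon_j\xi_{ij}V_{ij}\Big).$$

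*Both laws belong to $\mathcal P_N$.* Integrating out the sensor replaces each $V_{ij}$ by $1$. So under $\mathbb P_1$ the curves are i.i.d. and $\mathbb E_1\xi_{ij}=\epsilon_j$. With $g_j=e^{-T_j}/2$, geometric summation gives
$$\sum_jg_j^\vartheta\le C_\vartheta,\qquad \sum_j\min\{g_j^\vartheta,g_j^{\vartheta-1}d\}\le C_\vartheta d^\vartheta\quad(d>0).$$
Thus (A) and (B) hold under both laws for a small $c_1=c_1(\vartheta)$.

The density process with respect to $(\mathcal G_u)$ is the above product with each $V_{ij}$ taken at its current value. It does not jump at repairs, which gives (D). At a failure it jumps by a factor between $(1-\delta/2)/(1+\delta/2)$ and the reciprocal of this number. Hence $\lambda_1(1-2\delta)\le h\le\lambda_1$, which gives (C).

*The observations cannot separate the laws.* The data are a function of the sensor path and the variables $\xi_{ij}\mathbb I_{\mathcal E_{ij}}$. Averaging over the remaining signs shows that the likelihood ratio of these is
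$$\prod_i\Big(1+\sum_j\epsilon_j\xi_{ij}V_{ij}\mathbb I_{\mathcal E_{ij}}\Big).$$
By the Markov property, its second moment is
$$\mathbb E_Q\prod_i\Big(1+\sum_j\epsilon_j^2V_{ij}^2\mathbb I_{\mathcal E_{ij}}\Big)\le e^{c_\alpha}.$$
For small $c_\alpha$, the total variation distance between the two laws of the data is therefore below $1-2\alpha$. The two means differ at $t=1/2$ by $c_1L\sum_j\epsilon_jg_j^\vartheta$. An estimator that is within less than half of this distance with probability $1-\alpha$ under both laws would force the total variation distance to be at least $1-2\alpha$. ∎

The next lemma provides the function that will steer the failure rate.

**Lemma A.6.** Let $0<\theta<\gamma$, let $x_*$ be as in Lemma A.4, and let $\eta>0$. There is a smooth function $\varphi$ on $[0,x_*]\times[-1,1]$, with $\varphi_y\ge0$, such that

(a) $-\varphi_x\le p(x\varphi_y)+\eta$ everywhere,

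(b) $\varphi\le\eta$ wherever $x=x_*$ or $y\le0$,

(c) $\varphi(0,1)\ge2\sqrt J+\theta x_*$.

*Proof.* Put $x'=x_*+\eta/2$ and $\bar b=2\log(1+\kappa)/\eta$, and define
$$f_b(x,y)=by+\int_x^{x'}p(b\sigma)\,d\sigma,\qquad \varphi^{(n)}=-\frac1n\log\Big(\frac1{\bar b}\int_0^{\bar b}e^{-nf_b}\,db\Big).$$
Then $\varphi^{(n)}\ge\min_{b\le\bar b}f_b$, and $\varphi^{(n)}$ converges uniformly to this minimum. Property (c) follows from Lemma A.4. Property (b) holds for large $n$, because $f_0\le\eta/2$ at $x=x_*$ and $f_{\bar b}\le\eta/2$ for $y\le0$.

With $\nu_n(db)\propto e^{-nf_b(x,y)}db$ on $[0,\bar b]$, we have
$$\varphi^{(n)}_y=\int b\,d\nu_n\ge0,\qquad -\varphi_x^{(n)}=\int p(bx)\,d\nu_n .$$
Suppose that (a) fails for infinitely many $n$. By compactness there are a point $(x,y)$ and a probability measure $\nu$, carried by the minimizers of $b\mapsto f_b(x,y)$ on $[0,\bar b]$, such that
$$\int p(bx)\,d\nu\ge p\Big(x\int b\,d\nu\Big)+\eta.\tag{A.3}$$
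Then $x>0$, and $\nu$ is not a point mass. By Lemma A.3 there is at most one positive minimizer. So the minimizers are $0$ and some $b_1>0$.

Let $\chi(z)=(\gamma-p(z))/z$. The function $z^2\chi'(z)$ vanishes at $0$, has derivative $-zp''(z)$ and tends to $-\gamma$. Hence there is $z_1\ge0$ such that $\chi'>0$ on $(0,z_1)$ and $\chi'<0$ on $(z_1,\infty)$. The function
$$b\mapsto\frac{f_0-f_b}b=\int_x^{x'}\sigma\chi(b\sigma)\,d\sigma-y$$
is nonpositive on $(0,\bar b]$ and vanishes at $b_1$. If $b_1x\ge z_1$, its derivative at $b_1$ would be negative, which is impossible.

Thus $b_1x<z_1$, and $\chi(ab_1x)\le\chi(b_1x)$ for $a\in(0,1]$. Equivalently,
$$p(ab_1x)\ge(1-a)p(0)+a\,p(b_1x).$$
For $a=\nu(\{b_1\})$ this contradicts (A.3). So $\varphi=\varphi^{(n)}$ works for large $n$. ∎

Finally, we verify the claim on identification in Remark 2.1. In the construction of Lemma A.5, take $m=1$ and $T_1=1$. Let $V_1$ be the indicator of $\mathcal E_1^c$, divided by its probability given the state at the start of the day. This variable is bounded, so $\epsilon_1$ can be any small constant. Both intensities then change by factors $1+\mathcal O(\epsilon_1)$ and the means differ, but the laws of the data coincide.

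### A.5 Proof: Theorem 2.5

The upper bounds follow from Theorem 2.3. For the lower bound in i), apply Lemma A.5 with $m=1$, $T_1=0$, $V_1\equiv1$ and $\epsilon_1=\sqrt{c_\alpha/N}$.

In the other two cases $\vartheta<1/2$. We parametrize the time of day $t\in[0,\frac12-g]$ by
$$s=\tfrac12-t=e^{-\tau}/2,\qquad 0\le\tau\le T.$$
Per unit of $\tau$, the $Q$-intensities are $\lambda s$ and $\lambda_2s$. We replace $\lambda s$ by a rate $\omega\in(0,\gamma]$. The resulting weight $V$ has logarithmic derivative $-(\omega-\lambda s)$ while the sensor is up, and is constant while it is down. At a failure it is multiplied by
$$\frac\omega{\lambda s}\le e^{\tau+c_0},\qquad c_0:=\max\{0,\log(4/\lambda_1)\}.$$
If the sensor is down at $\tau=T$, then $\mathcal E_T$ has conditional probability at most $2\lambda_2g$.

**Part iii).** Fix $\eta>0$ and take $\varphi$ from Lemma A.6. From now on, constants may depend on $\eta$. Let $\rho=\sqrt{\log(N)/2}-A$, with a constant $A$ chosen below, and let $T=x_*\rho$. Define
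$$x=\frac\tau\rho,\qquad y=1-\frac1{\rho^2}\sum_{\text{failures }\tau'\le\tau}(\tau'+c_0),\qquad\omega=p\big(x\varphi_y(x,y)\big),$$
using left limits in the intensity. Stop $V$ at time $\tau_*$, the minimum of $T$ and the first time at which the sensor is up and $y\le0$.

Failures before $\tau_*$ occur only when $y>0$. So $y\ge-(T+c_0)/\rho^2\ge-1$, and
$$V\le\bar V:=C\exp(\rho^2+x_*\rho).$$
Consider
$$S:=V^2e^{-\rho\varphi(x,y)}\Big(\frac{\lambda_2s}{1-\omega}\Big)^{1-O}.$$

While the sensor is down, $\omega$ changes at speed $\mathcal O(1/\rho)$, and a repair multiplies $S$ by $(1-\omega)/(\lambda_2s)$. The relative drift is therefore
$$-\varphi_x-1+(1-\omega)-\lambda_2s+\mathcal O(1/\rho).$$

Suppose now that the sensor is up. A failure lowers $y$ by $(\tau+c_0)/\rho^2$. This changes $\omega$ by $\mathcal O(1/\rho)$, and lowers $\rho\varphi$ by $x\varphi_y+\mathcal O(1/\rho)$. By the definition of $p$, we have $e^{x\varphi_y}=\kappa(1-\omega)/\omega$. The intensity times the jump factor of $S$ is thus
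$$\lambda s\cdot\frac{\omega^2}{\lambda^2s^2}\cdot\frac{\kappa(1-\omega)}\omega\cdot\frac{\lambda_2s}{1-\omega}\,\big(1+\mathcal O(1/\rho)\big)=\omega+\mathcal O(1/\rho),$$
where we used $\lambda_1/\lambda=1+\mathcal O(\delta)$. The relative drift is
$$-2(\omega-\lambda s)-\varphi_x+\omega-\lambda s+\mathcal O(1/\rho).$$

By Lemma A.6(a), both drifts are at most $\eta+\lambda_1s+C/\rho$. Integrating over $[0,T]$ gives
$$\mathbb E_QS_{\tau_*}\le C\exp\big(\eta x_*\rho-\rho\varphi(0,1)\big).$$
At $\tau_*$ we have $\varphi\le\eta$, by Lemma A.6(b). If the sensor is down then, $\tau_*=T$. In either state, $V^2$ times the conditional probability of $\mathcal E_T$ is at most $2e^{\eta\rho}S_{\tau_*}$. By Lemma A.6(c),
$$\mathbb E_Q[V^2\mathbb I_{\mathcal E_T}]\le\iota:=C\exp\Big(-\rho\big(2\sqrt J+\theta x_*-\eta(1+x_*)\big)\Big).$$

Put $\epsilon=\sqrt{c_\alpha/(N\iota)}$. Since $\frac12\log N\ge\rho^2+2A\rho$,
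$$\bar V\epsilon\le C\exp\big(\rho(x_*+\sqrt J+\vartheta x_*-2A)\big).$$
Choose $2A=x_*+\sqrt J+\vartheta x_*+1$. Then $\bar V\epsilon\le Ce^{-\rho}\le\delta/2$ for large $N$, and Lemma A.5 yields
$$w_N\ge c\,\epsilon\,e^{-\vartheta T}\ge c\,N^{-1/2}\exp\Big(\rho\big(\sqrt J-\eta(1+x_*)/2\big)\Big).$$
As $\eta>0$ was arbitrary, iii) follows.

**Part ii).** Fix $m\in\mathbb N$. For $T\in\{1,\dots,m\}$, take $\omega\equiv\gamma$ on $[0,T]$ and
$$S:=V^2e^{-\gamma(T-\tau)}\Big(\frac{\lambda_2s}{1-\gamma}\Big)^{1-O}.$$
The same calculation gives the relative drift $-\lambda_2s$ while the sensor is down, and $\gamma(\lambda_1/\lambda-1)+\lambda s$ while it is up. Once $\delta\le1/(2m)$, we obtain
$$\mathbb E_Q[V^2\mathbb I_{\mathcal E_T}]\le Ce^{-\gamma T},$$
with $C$ independent of $m$.

To make $V$ bounded, stop it at the $n$th failure. Then $V^2\le C_m^{n+1}$, and the expectation increases by at most $C_m^{n+1}\lambda_1^n/n!$. This is below $e^{-\gamma m}$ for a suitable $n=n(m)$.

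We apply Lemma A.5 with $T_j=j$, $\iota_j=(C+1)e^{-\gamma j}$ and $\epsilon_j=\sqrt{c_\alpha/(Nm\iota_j)}$. For fixed $m$ we have $\bar V\sum_j\epsilon_j=\mathcal O(N^{-1/2})\le\delta/2$ eventually. Since $\gamma=2\vartheta$, the lemma gives
$$\liminf_{N\to\infty}\sqrt N\,w_N\ge c\sqrt m,$$
with $c$ independent of $m$. Letting $m\to\infty$ completes the proof. ∎

### A.6 Estimating the repair rate

We prove Remark 2.4. Let $\mathcal T$ be the total downtime. Uniformly over the class, the number of repairs is $\lambda_2\mathcal T+\mathcal O_{\mathbb P}(\sqrt N)$, and the number of failures is at least $\lambda_0(N-\mathcal T)-\mathcal O_{\mathbb P}(\sqrt N)$. These numbers differ by at most one, so $\mathcal T\ge cN$ with probability tending to one. For large $N$, the estimate of $\lambda_2$ is thus within $C/\sqrt N$ of $\lambda_2$ with probability at least $1-\alpha/2$.

On this event, plugging in the estimate multiplies the random measure in (2.1) by a density between $e^{-\zeta_i}$ and $e^{\zeta_i}$. Here $\zeta_i=C(n_i+1)/\sqrt N$, and $n_i$ is the number of repairs entering $W_i(I)$. So $[\hat D_i(I)]_{B_k}$ changes by at most
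$$U_i:=\min\big\{2B_k,\ H_i2^{-k\vartheta}Z_i(I)(e^{\zeta_i}-1)\big\}.$$

Under the law reweighted by $W_i(I)$, the failure rate is still at most $\lambda_1$. Hence $n_i-1$ is dominated by a Poisson$(\lambda_1)$ variable under that law, and
$$\mathbb E[U_i\mid\mathcal G_{i-2}]\le CH_i2^{-k\vartheta}N^{-1/2}.$$
Use $e^y\le1+2y$ on $[0,1]$ for $y=U_i/(2B_k)$, and split by parity as in Lemma A.2. With probability at least $1-2e^{-\ell_k}$,
$$\sum_iU_i\le C2^{-k\vartheta}N^{-1/2}\sum_iH_i+4B_k\ell_k .$$
A union bound over $k$ and $I$ costs at most $\alpha/8$. On event 1 of Section A.3, the resulting change in $\hat\mu$ is at most $C\bar w_N$.

Finally, $N^{-1}\sum_i\hat A_i$ changes by at most $CN^{-3/2}\sum_iH_iM_i((0,1])$. This has expectation at most $CL/\sqrt N$, so Markov's inequality at level $\alpha/4$ finishes the proof. ∎
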